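# POLYLOGARITHMIC-DEPTH SAMPLING FOR MASKED DIFFUSION MODELS UNDER AVERAGE-CASE SCORE ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A masked diffusion network is trained to be accurate on average over masked data, and may be arbitrary elsewhere. This obstructs parallel sampling, because a guess for many tokens at once does not look like data. A predicted partition avoids the obstacle when dependence is concentrated in small blocks. We show that neither the prediction nor the blocks are needed. Our sampler fits a stable draft predictor to the network, and uses the draft to construct its next queries slightly further along the unmasking process. Its squared Hellinger error is, up to an absolute constant and a chosen tolerance, the excess training loss plus the error of the best stable draft. For every ferromagnetic Ising model with bounded couplings and susceptibility, on an unknown graph with arbitrary fields, this gives query depth $O(\log^5 d)$ with $d^{1+o(1)}$ queries at fixed tolerance. The same sampler competes with every sound partition oracle without seeing it. These results count score queries and leave other computation unrestricted. Given a predicted bounded-degree graph, the sampler runs in polynomial time at high temperature, including on expanders.

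## 1 INTRODUCTION

A masked diffusion model generates $d$ tokens by repeatedly predicting the masked ones from the visible ones. Revealing one token per step incurs an error bounded by the network's excess training loss, but takes $d$ sequential queries. The aim of parallel sampling is to keep this accuracy with far fewer rounds.

With exact or uniformly accurate conditionals, $\widetilde O(\sqrt d)$ rounds suffice for every target (Anari et al., 2025), and structured targets admit further savings (Bansal et al., 2026; Kawata et al., 2026). Fixed-point iteration gives polylogarithmic depth for several weakly dependent dynamics (Liu & Yin, 2022; Anari et al., 2024a). Training, however, controls only the average error on masked data. Under that weaker guarantee, the network can hide information on atypical inputs, and polynomial lower bounds are known (Chen & Wang, 2026; Kou & Wang, 2026).

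Positive results under average-case error use small total dependence (Dmitriev et al., 2026) or a known geometry (Sheriff, 2026). Our starting point is Anonymous (2026), who supply the sampler with a predicted partition into blocks of size $r$. They obtain depth $\widetilde O(r^2+r\mathcal D_{\rm part}/\varepsilon)$, where $\mathcal D_{\rm part}$ measures dependence across blocks, and construct partitions for ferromagnets of bounded susceptibility. On an expander, small blocks cut a constant fraction of the edges, and their bound is at least linear in $d$. This leaves the following question.

*Does weak dependence alone permit polylogarithmic depth when the network is accurate only on average?*

We answer it affirmatively. Our contributions are as follows.

1. **A sampler that trains its own dependence prediction.** Algorithm 1 alternates between querying the network on samples from a draft predictor and refitting the draft. For every target and every network, its error is bounded by the score error plus the error of the best regular draft (Theorem 1). The score error is multiplied only by an absolute constant, although each draft is trained on samples from the previous one.

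2. **Polylogarithmic depth without a partition oracle.** Regular targets can be sampled in polylogarithmic depth (Corollary 1). If a sound partition oracle merely exists, the sampler essentially matches or improves its depth guarantee (Corollary 2). In the same error model, Jacobi decoding can need $\widetilde\Omega(\sqrt d)$ rounds on a product of pairs (Proposition 1).

3. **Ising models on arbitrary graphs.** Every ferromagnet with bounded couplings and susceptibility is regular, with no condition on degrees or cuts (Theorem 2). At high temperature, a predicted bounded-degree graph reduces each fit to a least-squares problem of polynomial size (Theorem 3).

## 2 MASKED DIFFUSION MODELS AND DRAFT PREDICTION

### 2.1 Masked diffusion models

**Notation.** Let $\mathcal V=[S]$ with $S\ge2$, and let $\overline{\mathcal V}=\mathcal V\cup\{\texttt{MASK}\}$. A state $x\in\overline{\mathcal V}^d$ has visible set $U(x)$ and masked set $M(x)$. Unmarked norms are Euclidean, and $\lesssim$ hides absolute constants. We write $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, so that $\mathrm{TV}^2\le H^2\le\min\{2\,\mathrm{TV},\mathrm{KL}\}$.

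**Masking process and scores.** Draw $X\sim q_{\rm data}$ and keep each coordinate visible independently with probability $\alpha$. Call the resulting law $q_\alpha$. In forward time $\tau$, we have $\alpha=e^{-\tau}$. Let $p_i(\cdot\mid x)$ be the law of $X^i$ given the visible tokens of $x$, chosen arbitrarily if $x$ is unsupported.

One *score query* at $(\alpha,x)$ returns distributions $\widehat p_i(\cdot\mid\alpha,x)$ for all $i\in M(x)$. The *query depth* is the number of adaptive rounds of queries.

**Fields.** A *field* assigns to each state $x$ vectors $v_i(x)\in\mathbb R^S$, with $v_i(x)=0$ for $i\in U(x)$. The true field is $u_{i,a}(x)=\sqrt{p_i(a\mid x)}$ for masked $i$. The network's field $\widehat u$ is defined likewise.

### 2.2 Assumptions: Score Estimation and Draft Prediction

**Assumption 2.1 (Average score error).**
$$\int_0^1\frac{d\alpha}{1-\alpha}\,\mathbb E_{x\sim q_\alpha}\sum_{i\in M(x)}\mathrm{KL}\big(p_i(\cdot\mid x)\,\|\,\widehat p_i(\cdot\mid\alpha,x)\big)\le\varepsilon_{\rm score}.$$

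This is the integrated score entropy of the normalized predictor. It is the continuous-time form of Assumption 2.1 in Anonymous (2026). We assume nothing else about the network, apart from measurability.

**Windows.** Fix a tolerance $\varepsilon\in(0,1/2)$, a regularity parameter $L\ge1$, and a number $\Lambda$ with
$$\Lambda\ge C_0\ell,\qquad \ell=\log(dSL\Lambda/\varepsilon),$$
where $C_0$ is a large absolute constant. Set
$$w=\frac1{L^2\Lambda},\qquad \alpha_0=\frac\varepsilon d,\qquad w_k=w\alpha_k,\qquad \alpha_{k+1}=\alpha_k+w_k(1-\alpha_k).$$
Let $N$ be the first index with $1-\alpha_N\le\varepsilon/d$. The odds $\alpha_k/(1-\alpha_k)$ grow by a factor of at least $1+w$ per step, so $N=O(w^{-1}\log(d/\varepsilon))$.

Window $k$ starts from a state $z$, its *anchor*. A *continuation* is a state $x\in\overline{\mathcal V}^{M(z)}$, and $z\vee x$ is the combined state. Define $\mu_s^z$ by drawing the missing tokens from their true conditional law and revealing each with probability $s$. If $z\sim q_{\alpha_k}$ and $x\sim\mu_s^z$, then $z\vee x\sim q_{\alpha_k+s(1-\alpha_k)}$. The error of a field $v$ on continuations, up to horizon $h$, is
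$$\mathcal E_h^z(v)=\int_0^h\mathbb E_{x\sim\mu_s^z}\|v(x)-u(z\vee x)\|^2\,ds.$$

**Regular drafts.** Every function of a continuation has a unique expansion
$$f(x)=\sum_{T\subseteq U(x)}\nabla_Tf(x^T),\qquad \nabla_Tf(y)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}f(y^{T'}),$$
where $y^{T'}$ is masked outside $T'$. Let $f^{\le D}$ retain the terms with $|T|\le D$.

**Definition 2.2 ($L$-regular field).** A field $v$ is *$L$-regular* if it satisfies two conditions.

1. *Bounded sensitivity.* There is a nonnegative matrix $A$ with $\|A\|_{\rm op}\le L$ such that $\|v_i(x)-v_i(x')\|\le\sum_jA_{ij}\mathbf 1\{x^j\ne x'^j\}$ for all $i,x,x'$.
2. *Summable interactions.* For all $i,a$, we have $\sum_TL^{-|T|}\|\nabla_Tv_{i,a}\|_\infty\le3$.

A target is *$L$-regular* if $x\mapsto u(z\vee x)$ is $L$-regular for every supported $z$.

A regular field may let each token depend on all the others, through interactions of every order.

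A *draft family* assigns to each anchor a nonempty set $\mathcal F(z)$ of $L$-regular fields. Its prediction error is
$$\varepsilon_{\rm pred}=\sum_{k<N}\mathbb E_{z\sim q_{\alpha_k}}\inf_{v\in\mathcal F(z)}\mathcal E_{w_k}^z(v).$$
The *full family* consists of all $L$-regular fields. It uses no information about the target, and it has $\varepsilon_{\rm pred}=0$ for every $L$-regular target.

## 3 SAMPLING WITH SELF-TRAINED DRAFTS

### 3.1 Algorithm

**Sampling from a draft.** For $\xi\in\mathbb R^S$, let $\xi^\circ$ be its projection onto the nonnegative part of the unit ball. The vector $\xi^\circ+(1-\|\xi^\circ\|)e_1$ has norm at least $1/2$. Let $\Pi(\xi)$ be its normalization. The map $\Pi$ is $4$-Lipschitz and fixes nonnegative unit vectors.

The *draft law* $\nu_s^v$ is generated without score queries. Start from the fully masked continuation and visit its coordinates in a uniformly random order. With probability $s$, reveal the visited coordinate $i$, choosing value $a$ with probability $\Pi(v_i(x))_a^2$. Here $x$ is the current state.

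**Parameters.** Let $\gamma$ be a small absolute constant, and set
$$\delta=\frac\varepsilon N,\qquad D=\Big\lceil\frac{\log(dS/\delta)}{\log\Lambda}\Big\rceil,\qquad n=\Big\lceil\frac{\ell^8dS(SL)^{2D}}\delta\Big\rceil.$$
Let $K$ be the least odd integer exceeding $8\log(dS/\delta)$. Within window $k$, write $\widehat u_s(x)$ for the network's field at level $\alpha_k+s(1-\alpha_k)$ and state $z\vee x$.

**Algorithm 1: Unmasking with Self-Trained Drafts**

1. Set $z\leftarrow\texttt{MASK}^d$.
2. For $k=0,\dots,N-1$:
   1. Set $v\leftarrow0$ and $h\leftarrow\min\{\delta/d,w_k\}$.
   2. While $h<w_k$, perform one *stage*:
      - **Query.** Independently for $m=1,\dots,n$, draw $s_m\sim\mathrm{Unif}[0,h]$. Draw $x_m,x_{m,1},\dots,x_{m,K}$ independently from $\nu_{s_m}^v$. Query $\widehat u_{s_m}$ at these states, for all $m$ in one round.
      - **Clip.** Set $\rho_m=2\gamma+\operatorname{median}_j\sqrt h\,\|\widehat u_{s_m}(x_{m,j})-v(x_{m,j})\|$. Let $y_m$ be the projection of $\widehat u_{s_m}(x_m)$ onto the ball of radius $\rho_m/\sqrt h$ about $v(x_m)$.
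      - **Fit.** Replace $v$ by a field $v^+\in\mathcal F(z)$ minimizing $\frac hn\sum_m\|(v^+)^{\le D}(x_m)-y_m\|^2$ to within $\delta$.
      - **Advance.** Set $h\leftarrow\min\{(1+\frac1{32D^2})h,\,w_k\}$.
   3. Draw $x\sim\nu_{w_k}^v$ and set $z\leftarrow z\vee x$.
3. Fill any remaining masks arbitrarily and return $z$.

A draft that is accurate up to horizon $h$ produces states on which the network is usually reliable. The discrepancy between two regular drafts is nearly a low-degree polynomial in $s$. The refitted draft therefore remains accurate slightly beyond the horizon on which it was trained.

The main difficulty is feedback. A small fraction of the draft's samples are atypical, and there the network may be wrong at every coordinate. Losing even a constant factor per stage would be too costly. We show that the total discrepancy between regular fields concentrates, with fluctuations independent of $d$. Clipping can then limit the atypical answers while preserving the useful ones.

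**Remark 1 (Related techniques).** Training on the learner's own states is the idea of Ross et al. (2011). Clipping about a previous estimate appears in Karimireddy et al. (2021). Polynomial behavior in time is used for Gaussian diffusions by Gatmiry et al. (2026). Our concentration argument adapts the coupling method of Marton (1996).

### 3.2 Theoretical Guarantee of Algorithm 1

**Theorem 1 (Accuracy and complexity).** *For every target, every network satisfying Assumption 2.1, and every draft family,*
$$H^2(q_{\rm data},p_{\rm alg})\lesssim\underbrace{\varepsilon_{\rm score}}_{\text{network}}+\underbrace{\varepsilon_{\rm pred}}_{\text{best regular draft}}+\ \varepsilon .$$
*On every execution, the query depth is $O(L^2\Lambda\ell^4)$, and the number of queries is at most $\ell^{O(1)}(L^2\Lambda)^2\,dS(SL)^{2D}/\varepsilon$.*

The target itself need not be regular. It is enough that an accurate regular draft exists. The proof is in Appendix B.

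**Corollary 1 (Regular targets).** *Fix $S$ and $L$. Every $L$-regular target can be sampled with $H^2\lesssim\varepsilon_{\rm score}+\varepsilon$ in depth $O(\log^5(d/\varepsilon))$, using $(d/\varepsilon)^{1+o(1)}$ queries and no dependence prediction.*

We next compare with partition predictions. A sound oracle in Anonymous (2026) partitions the masked coordinates into blocks of size at most $r$, and its partitions refine as unmasking proceeds. Let $\mathcal I(\tau)$ be the expected sum of $I(X^i;X^j\mid\text{current state})$ over ordered masked pairs in different blocks. For a time horizon $T\ge\log(d/\varepsilon)$, let $\mathcal D_{\rm part}$ be an upper bound on
$$\int_0^T\min\{1,\tau\}\,\Gamma(\tau)\,d\tau,\qquad \Gamma(\tau)=\frac{\mathcal I(\tau)}{(e^\tau-1)^2}.$$

**Corollary 2 (Competing with an unseen partition oracle).** *Fix $c>0$, and suppose such an oracle exists. Given only $r$ and $\mathcal D_{\rm part}$, Algorithm 1 achieves $H^2\lesssim\varepsilon_{\rm score}+\varepsilon$ with polynomially many queries and depth*
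$$\widetilde O\big(r^2(Sr)^c+\mathcal D_{\rm part}/\varepsilon\big).$$

Compared with the bound $\widetilde O(r^2+r\mathcal D_{\rm part}/\varepsilon)$ obtained using the oracle, the first term loses an arbitrarily small power of $Sr$. The second gains a factor $r$.

The usual route to logarithmic depth fails in this error model. *Jacobi decoding* (Song et al., 2021) fixes an order and independent uniform variables $U_i$, and starts from the predictions at the fully masked state. Each round sets spin $i$ to $+1$ exactly when $U_i$ is below its predicted probability of $+1$, given the preceding spins of the previous iterate.

**Proposition 1 (Failure of Jacobi decoding).** *Consider the zero-field Ising model on $d/2$ disjoint edges with coupling $\beta>0$. There is a network with $\varepsilon_{\rm score}\le d^{-11}$ for which each of the first $c_\beta\sqrt{d/\log d}$ Jacobi iterates has total variation distance $1-o(1)$ from the target.*

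With exact scores, one Jacobi update suffices on this example.

**Remark 2 (Scope).** Our guarantee is in Hellinger distance. It gives the same total variation rate as a KL bound, but it is not a KL bound. Fitting over the full family is a convex program of exponential size, so the two corollaries are statements about query complexity. Some polynomial dependence on $L$ is necessary. Every target is $2d$-regular (Appendix C), and general targets require $\widetilde\Omega(d^{1/3})$ rounds of polynomially many exact queries (Anari et al., 2024b).

## 4 EXISTENCE AND CONSTRUCTION OF REGULAR DRAFTS

### 4.1 Ferromagnetic Ising Sampling on Arbitrary Graphs

Consider
$$q_{\rm data}(\sigma)\propto\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_ib_i\sigma_i\Big),\qquad\sigma\in\{\pm1\}^d,$$
where $J$ is symmetric with zero diagonal. Let $\Sigma_{ij}=\mathbb E[\sigma_i\sigma_j]$ in the model with $b=0$.

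**Assumption 4.1 (Bounded susceptibility).** The couplings are nonnegative, and $\sum_j\Sigma_{ij}\le\chi$ and $\sum_jJ_{ij}\le B$ for every $i$.

If $J_{ij}\le J_{\max}$, as in Anonymous (2026), one may take $B=(1+J_{\max})\chi$. This follows from $J_{ij}\le(1+J_{ij})\tanh J_{ij}$ and Griffiths' inequality $\tanh J_{ij}\le\Sigma_{ij}$.

**Theorem 2 (Ferromagnetic Ising models).** *Under Assumption 4.1, for arbitrary external fields, the target is $L$-regular with*
$$L=216(B+1)\max\{1,\chi B\}^2.$$
*Thus, for fixed $\chi$ and $B$, it can be sampled with $H^2\lesssim\varepsilon_{\rm score}+\varepsilon$ in depth $O(\log^5(d/\varepsilon))$ with $(d/\varepsilon)^{1+o(1)}$ queries. The graph, couplings and fields need not be known.*

The error model is essential to this statement. Exact conditionals would reveal the parameters in one round. Assumption 2.1 lets the network lie on any fixed set of states of sufficiently small probability.

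### 4.2 Predicted Graphs and Polynomial Time

A dependence prediction remains useful because it can shrink the draft family. Its neighborhoods may overlap.

**Theorem 3 (Efficient sampling with a predicted graph).** *Suppose the sampler is given a graph of maximum degree $\Delta\ge2$ containing all nonzero couplings. Let the couplings have arbitrary signs, with $|J_{ij}|\le1/(100\Delta^2)$, and let the fields be arbitrary. There is an explicit draft family with $L=6$ and $\varepsilon_{\rm pred}\le\varepsilon$. With it, Algorithm 1 attains the bounds of Corollary 1 using $(d/\varepsilon)^{O(\log\Delta)}$ arithmetic operations.*

## 5 CONCLUSION AND FUTURE WORK

For regular targets, average-case score accuracy suffices for polylogarithmic query depth with a constant-factor loss in accuracy. This covers ferromagnets of bounded susceptibility and bounded couplings on all graphs. The sampler learns the dependence it needs during generation, and external predictions serve to reduce its computation.

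Three questions remain open here. We do not know whether Theorem 2 has a polynomial-time implementation throughout its range, whether bounded sensitivity alone suffices, or whether a KL guarantee is possible with a hard bound on depth.

## A TECHNICAL LEMMAS

In the first two lemmas, $Q$ and $P$ are laws of finite sequences over finite alphabets. Their successive conditional kernels are $Q_j$ and $P_j$, and
$$\eta(Q,P)=\mathbb E_{X\sim Q}\sum_jH^2\big(Q_j(\cdot\mid X_{<j}),P_j(\cdot\mid X_{<j})\big).$$

**Lemma 1 (Hellinger chain rule; cf. Jayram, 2009).** $H^2(Q,P)\le17\,\eta(Q,P)$.

*Proof.* Let $g(y)=y$ on $[0,1]$ and $g(y)=2-1/y$ on $[1,\infty)$. Then $0\le g(y)\le\min\{y,2\}$ and $0\le yg'(y)\le1$. For $y,r\ge0$,
$$g(yr)\ge g(y)+yg'(y)(r-1)-8(r-1)^2.$$
For $r\ge1/2$, this follows from $\partial_r^2g(yr)\ge-8$. For $r<1/2$, the right side is nonpositive.

Under $Q$, put $r_j=\sqrt{P_j(X_j\mid X_{<j})/Q_j(X_j\mid X_{<j})}$ and $Y_j=r_1\cdots r_j$. Let $H_j$ be the distance between the two kernels. Given the past, $\mathbb E(r_j-1)=-H_j^2/2$ and $\mathbb E(r_j-1)^2\le H_j^2$. Telescoping gives
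$$1-\tfrac12H^2(Q,P)=\mathbb EY_{\rm end}\ge\mathbb Eg(Y_{\rm end})\ge1-\tfrac{17}2\eta(Q,P).\qquad\square$$

Call $G\ge0$ *$\kappa$-tame* if for every $x$ there is a nonnegative vector $a(x)$ with $\|a(x)\|\le\kappa$ and
$$G(x)-G(x')\le\sum_ja_j(x)\mathbf 1\{x_j\ne x'_j\}\quad\text{for all }x'.$$
If $G$ is $\kappa$-tame, then so is $(G-c)_+$.

**Lemma 2 (Transport and concentration).** *Suppose that, for all histories,*
$$H\big(P_j(\cdot\mid x),P_j(\cdot\mid x')\big)\le\sum_{k<j}A'_{jk}\mathbf 1\{x_k\ne x'_k\},$$
*where $A'\ge0$ entrywise and $\|A'\|_{\rm op}\le1/4$. For every $Q$, every $\kappa$-tame $G$, and $p\in\{1,2\}$,*
$$\big|\|G\|_{L^p(Q)}-\|G\|_{L^p(P)}\big|\le4\kappa\sqrt{\eta(Q,P)}.\tag{1}$$
*Moreover, $P(|G-\mathbb E_PG|\ge t)\le2e^{-t^2/(16\kappa^2)}$ for $t\ge0$.*

*Proof.* Generate $X\sim Q$ and $X'\sim P$ by maximally coupling their kernels at each step. Let $Y$ be either sequence and $Y'$ the other. Put $\pi_j=\Pr(X_j\ne X'_j\mid Y)$.

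Given both pasts, the future of $Y$ depends only on its own past. Hence the joint past before step $j$ has the same law given $Y$ as given $Y_{<j}$.

Let $\omega$ and $\omega'$ be the kernels of $Y_j$ and $Y'_j$. Given both pasts and $Y_j=a$, the probability of disagreement is
$$\Big(1-\frac{\omega'(a)}{\omega(a)}\Big)_+\le\frac{2|\sqrt{\omega(a)}-\sqrt{\omega'(a)}|}{\sqrt{\omega(a)}}.$$
Minkowski's inequality, followed by the triangle inequality for $H$, gives
$$\mathbb E[\pi_j^2\mid Y_{<j}]^{1/2}\le2\,\mathbb E[H(\omega,\omega')\mid Y_{<j}]\le2\,\mathbb E[H_j\mid Y_{<j}]+2\sum_{k<j}A'_{jk}\pi_k.$$
Here $H_j$ compares $Q_j$ and $P_j$ at $X_{<j}$. Taking the $L^2$ norm over $j$ and the randomness yields
$$\|\pi\|_{L^2}\le2\sqrt{\eta(Q,P)}+\tfrac12\|\pi\|_{L^2}.$$
Thus $\|\pi\|_{L^2}\le4\sqrt{\eta(Q,P)}$. Tameness gives $G(Y)\le\mathbb E[G(Y')\mid Y]+\kappa\|\pi\|$. The two choices of $Y$ prove (1).

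For either tail event $E$ of positive probability, take $Q=P(\cdot\mid E)$. Then $\eta(Q,P)\le\mathrm{KL}(Q\|P)=\log(1/P(E))$. Equation (1) with $p=1$ gives $t\le4\kappa\sqrt{\log(1/P(E))}$. $\square$

**Lemma 3 (Extrapolation).** *Let $f$ be a polynomial of degree at most $m\ge1$ that is nonnegative on $[0,h']$. If $h\le h'\le(1+\frac1{8m^2})h$, then $\int_0^{h'}f\le2\int_0^hf$.*

*Proof.* Let $M=\max_{[0,h']}f$. Markov's polynomial inequality gives $|f'|\le2m^2M/h'$. Integrating on the longer side of a maximizer gives $\int_0^{h'}f\ge Mh'/(4m^2)$. On the other hand, $\int_h^{h'}f\le Mh'/(8m^2)$. $\square$

**Lemma 4 (Regression bound; Srebro et al., 2010, Theorem 1).** *Fix $m$ functions bounded by one. Let $\mathcal G$ consist of their linear combinations with coefficient $\ell_1$ norm at most $R$. For $n\ge3$ independent, identically distributed inputs, with probability at least $1-p$, every $f\in\mathcal G$ satisfies*
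$$\mathbb Ef^2\lesssim\frac1n\sum_{k=1}^nf(x_k)^2+\frac{R^2\big(\log(2m)\log^3n+\log(1/p)\big)}n.$$

This is the cited theorem for squared loss. The worst-case Rademacher complexity of $\mathcal G$ is at most $R\sqrt{2\log(2m)/n}$.

## B FULL PROOF OF THEOREM 1

Fix a window $k$ and a supported anchor $z$, and omit $z$ from the notation. Until Section B.4, all implicit constants are independent of $\gamma$ and $C_0$. We choose $\gamma$ small and then $C_0$ large in terms of $\gamma$.

### B.1 Properties of Regular Drafts

Let $v$ be $L$-regular. Suppose coordinates are visible independently with probability $s\le w$, with arbitrary values. By Minkowski's inequality,
$$\|v_{i,a}-v_{i,a}^{\le D}\|_{L^2}\le\sum_{|T|>D}s^{|T|/2}\|\nabla_Tv_{i,a}\|_\infty\le3\Lambda^{-D/2}.$$
Therefore, under $\mu_s$ or any draft law at density $s$,
$$\mathbb E\|v-v^{\le D}\|^2\le9\delta.\tag{2}$$

Each $v_{i,a}^{\le D}$ is a combination of at most $(dS+1)^D$ indicators of partial assignments. Its coefficient $\ell_1$ norm is at most $3(SL)^D$. Comparison with the fully masked continuation also gives $\|v(x)\|\le4L\sqrt{dS}$.

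For regular $v',v''$ and $h\le w$, the function $G=\sqrt h\|v'-v''\|$ is $2\Lambda^{-1/2}$-tame. To see this, let $e=v'-v''$, and let $A$ be the sum of the two sensitivity matrices. If $e(x)\ne0$, convexity of the norm permits the choice
$$a_j(x)=\sqrt h\sum_iA_{ij}\frac{\|e_i(x)\|}{\|e(x)\|}.$$
This vector has norm at most $2L\sqrt h$. If $e(x)=0$, take $a(x)=0$.

**Lemma 5 (Comparison with the draft law).** *Let $v$ be regular, with $\mathcal E_h(v)\le\eta$ and $\delta\le\eta$. Let $s\le h\le w$, write $\nu_s=\nu_s^v$, and let $G$ be as above. Then*
$$H^2(\mu_s,\nu_s)\lesssim\eta,\qquad \mathbb E_{\mu_s}G^2\lesssim\mathbb E_{\nu_s}G^2+\gamma^2\eta.\tag{3}$$
*There is also $g\ge0$ with*
$$g^2\lesssim\mathbb E_{\mu_s}G^2+\gamma^2\eta,\qquad \nu_s(|G-g|>\gamma)\lesssim\eta,\qquad \mathbb E_{\nu_s}(G-g-\gamma)_+^2\lesssim\delta+\gamma^2\eta.\tag{4}$$

*Proof.* Let $P^o$ be the draft law conditional on its visiting order $o$. In that order, it satisfies the hypothesis of Lemma 2 with $A'=4\sqrt s\,A$, where $A$ is the sensitivity matrix of $v$. Put $\eta_o=\eta(\mu_s,P^o)$, using the same order for $\mu_s$.

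Generate $o$ by independent uniform priorities. Given that coordinate $j$ has priority $t$, its history under $\mu_s$ has law $\mu_{st}$ conditioned on $j$ being masked. Since $\Pi$ is $4$-Lipschitz and fixes $u_j$,
$$\mathbb E_o\eta_o\le16s\int_0^1\frac{\mathbb E_{\mu_{st}}\|v-u\|^2}{1-st}\,dt\le32\eta.$$
Lemma 1 and convexity of $H^2$ prove the first part of (3). Averaging (1) in $L^2$ over $o$ shows that the $L^2(\mu_s)$ and $L^2(\nu_s)$ norms of any $2\Lambda^{-1/2}$-tame function differ by $O(\gamma\sqrt\eta)$. This proves the second part.

Choose $o$ with $\eta_o\le32\eta$ and set $g=\mathbb E_{P^o}G$. Equation (1) bounds $g$ as claimed. Lemma 2 gives $P^o(|G-g|\ge t)\le2e^{-\Lambda t^2/64}$. For large $C_0$, it follows that
$$P^o(|G-g|>\gamma)\le\delta,\qquad\mathbb E_{P^o}(G-g-\gamma)_+^2\le\delta.$$
Transfer both bounds from $P^o$ to $\mu_s$, and then to $\nu_s$. For the first, use $|\sqrt{P(E)}-\sqrt{Q(E)}|\le H(P,Q)$. For the second, use the norm comparisons for the tame function $(G-g-\gamma)_+$. $\square$

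### B.2 Control of the Clipped Labels

Choose $v^*\in\mathcal F(z)$ whose error $\mathcal E_{w_k}(v^*)$ is within $\delta$ of the infimum. Define
$$\theta=\mathcal E_{w_k}(\widehat u)+\mathcal E_{w_k}(v^*)+\delta,\qquad\eta=\theta/\gamma,$$
where $\mathcal E(\widehat u)$ uses $\widehat u_s$ at density $s$. Assume for now that $\theta\le\gamma^3$. Then
$$\delta\le\theta\le\eta\le\gamma^2,\qquad\gamma^2\eta\le\theta.\tag{5}$$

**Lemma 6 (Label error).** *If a stage starts with $\mathcal E_h(v)\le\eta$, then $h\,\mathbb E\|y_m-v^*(x_m)\|^2\lesssim\theta$.*

*Proof.* Condition on $s_m=s$. Set
$$G=\sqrt h\|v-v^*\|,\qquad F=\sqrt h\|\widehat u_s-v^*\|,\qquad R=\sqrt h\|\widehat u_s-v\|,$$
and let $e_s^2=\mathbb E_{\mu_s}F^2$. Note that $|R-G|\le F$. Take $g=g_s$ from Lemma 5. Averaged over $s\sim\mathrm{Unif}[0,h]$,
$$\mathbb E_se_s^2\le2\theta,\qquad\mathbb E_sg_s^2\lesssim\eta.\tag{6}$$

*Step 1. Atypical states.* Let
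$$\mathcal J=\{x:\nu_s(x)>4\mu_s(x)\}\cup\{x:|G(x)-g|>\gamma\}.$$
The first set has $\nu_s$-probability at most $4H^2(\mu_s,\nu_s)$. Hence $\nu_s(\mathcal J)\lesssim\eta$, and this probability is at most $1/8$ for small $\gamma$. Outside $\mathcal J$ we can change measure:
$$\mathbb E_{\nu_s}[F^2\mathbf 1_{\mathcal J^c}]\le4e_s^2.$$

*Step 2. The clipping radius.* By Markov's inequality, $|R-g|\le\gamma+6e_s$ with $\nu_s$-probability at least $1-\frac18-\frac19>\frac34$. Hoeffding's inequality shows that the median obeys the same bound, except with probability $e^{-K/8}\le\delta/(dS)$. When it does,
$$g+\gamma-6e_s\le\rho_m\le g+3\gamma+6e_s.\tag{7}$$

*Step 3. The projection.* Let $\zeta=\sqrt h\|y_m-v^*(x_m)\|$, and evaluate $F$ and $G$ at $x_m$. Projection onto a ball is nonexpansive, so $\zeta\le F+(G-\rho_m)_+$. Since $y_m$ lies in the ball, we also have $\zeta\le2\rho_m+(G-\rho_m)_+$. Use the first bound outside $\mathcal J$ and the second on $\mathcal J$. Under (7),
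$$\zeta\le F\mathbf 1_{\mathcal J^c}+(2g+6\gamma)\mathbf 1_{\mathcal J}+(G-g-\gamma)_++18e_s.$$
In all cases $\zeta^2\lesssim dS$, because $y_m$ lies between $v(x_m)$ and $\widehat u_s(x_m)$ and $hL^2\le1$. Thus failure of (7) contributes $O(\delta)$. By (4),
$$\mathbb E[\zeta^2\mid s]\lesssim e_s^2+(g_s^2+\gamma^2)\eta+\delta.$$
Average over $s$ and apply (5) and (6). $\square$

The previous draft's error $\eta$ enters this bound only through $\eta^2+\gamma^2\eta$. This prevents errors from accumulating across stages.

### B.3 Fitting and Extending the Horizon

Let $I=O(D^2\log(d/\delta))=O(\ell^3)$ be a positive upper bound on the number of stages in a window.

**Lemma 7 (One stage).** *Suppose a stage starts with $\mathcal E_h(v)\le\eta$ and ends with $(v^+,h')$. Then $\mathcal E_{h'}(v^+)\le\eta$ with probability at least $1-\delta/I$.*

*Proof.* Condition on the start of the stage. The variables $h\|(v^*)^{\le D}(x_m)-y_m\|^2$ are independent and identically distributed. Their mean is $O(\theta)$ by Lemma 6 and (2), and they are bounded by $O(dS(SL)^{2D})$. By Bernstein's inequality, their average is $O(\theta)$ except with probability $\delta/(2I)$.

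Put $e=(v^+-v^*)^{\le D}$. Approximate optimality of $v^+$ gives
$$\frac hn\sum_m\|e(x_m)\|^2\lesssim\theta.$$
Apply Lemma 4 to the indicators in Section B.1, with $R=6(SL)^D$ and $p=\delta/(2I)$, and sum over the coordinates of $e$. Both $D\log(dS+1)$ and $\log n$ are $O(\ell^2)$. By the choice of $n$, the additive terms total $O(\delta)$. Hence
$$\int_0^h\mathbb E_{\nu_s^v}\|e\|^2\,ds\lesssim\theta.$$

By (2), the same bound holds for $v^+-v^*$. Equation (3) transfers it to $\mu_s$, at an additional cost $O(\gamma^2\eta)=O(\theta)$. Truncating again gives
$$\int_0^hf(s)\,ds\lesssim\theta,\qquad f(s)=\mathbb E_{\mu_s}\|e\|^2.$$

Under $\mu_s$, the mask is independent of the clean tokens, whose law does not depend on $s$. The product of terms indexed by $T$ and $T'$ therefore contributes a constant multiple of $s^{|T\cup T'|}$. So $f$ is a polynomial of degree at most $2D$, nonnegative on $[0,1]$. Lemma 3 gives $\int_0^{h'}f\lesssim\theta$.

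Finally, (2) and $\mathcal E_{h'}(v^*)\le\theta$ yield $\mathcal E_{h'}(v^+)\le C\theta$, with $C$ independent of $\gamma$. Taking $\gamma\le1/C$ completes the proof. $\square$

### B.4 Proof of Theorem 1

**Correctness.** Now regard $\gamma$ as fixed. The initial draft is regular, and $\mathcal E_h(0)\le dh\le\delta\le\eta$. By Lemma 7, the final draft satisfies $\mathcal E_{w_k}(v)\le\eta$ except with probability $\delta$.

Let $P_k(z,\cdot)$ be the law of the continuation chosen in this window, averaged over training. Convexity and (3) give
$$H^2\big(\mu_{w_k}^z,P_k(z,\cdot)\big)\lesssim\theta.$$
This also holds if $\theta>\gamma^3$, because $H^2\le2$.

Within a window, $ds\le ds/(1-s)=d\alpha/(1-\alpha)$. Since $H^2\le\mathrm{KL}$,
$$\sum_{k<N}\mathbb E_{z\sim q_{\alpha_k}}\theta\le\varepsilon_{\rm score}+\varepsilon_{\rm pred}+2\varepsilon.$$

Apply Lemma 1 to the sequence of anchors, taking $Q$ to be the true unmasking process. The initial laws differ by at most $2d\alpha_0=2\varepsilon$ in squared Hellinger distance. The true final anchor contains a mask with probability at most $\varepsilon$. Data processing and the triangle inequality now give the stated accuracy.

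**Complexity.** There are at most $NI=O(L^2\Lambda\ell^4)$ stages. Each uses one round of $n(K+1)$ queries. Substituting $\delta=\varepsilon/N$ gives the query bound. $\square$

## C PROOFS OF COROLLARIES 1 AND 2

**Corollary 1.** Use the full family and $\Lambda=\Theta(\log(dSL/\varepsilon))$. For fixed $S$ and $L$, we have $D=O(\ell/\log\ell)$. Hence $(SL)^{2D}=(d/\varepsilon)^{o(1)}$. $\square$

**Corollary 2.** At anchor $z$, let $W(i)$ be the oracle's block containing $i$. Consider the field $v_i(x)=u_i(z\vee x^{W(i)})$.

Its sensitivity matrix can be taken to equal $\sqrt2$ within blocks and zero elsewhere. Moreover, $\|\nabla_Tv_{i,a}\|_\infty\le2^{|T|}$, and this coefficient vanishes unless $T\subseteq W(i)$. Since $(1+1/r)^r<3$, the field is $2r$-regular. Taking a single block shows that every target is $2d$-regular.

We use Lemma 11 and equation (53) of Anonymous (2026). For a window $I_k$ in forward time with $r|I_k|\le1$, they state
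$$\int_0^{w_k}\frac{ds}{1-s}\,\mathbb E\sum_{i\in M(x)}\mathrm{KL}\big(p_i(\cdot\mid z\vee x)\,\|\,p_i(\cdot\mid z\vee x^{W(i)})\big)\le e\,|I_k|\int_{I_k}\Gamma(\tau)\,d\tau.$$
Here $z\sim q_{\alpha_k}$ and $x\sim\mu_s^z$. The left side dominates $\mathbb E\,\mathcal E_{w_k}^z(v)$.

For our windows and every $\tau\in I_k$,
$$|I_k|=\log\frac{\alpha_{k+1}}{\alpha_k}\le w(1-\alpha_k)\le2w\min\{1,\tau\}.$$
Thus the full family with $L=2r$ has $\varepsilon_{\rm pred}\le2ew\mathcal D_{\rm part}$. Take the least admissible $\Lambda\ge\max\{(SL)^c,\mathcal D_{\rm part}/(L^2\varepsilon)\}$. Theorem 1 gives the accuracy and depth. The query count is polynomial because $(SL)^{2D}\le(SL)^2(dS/\delta)^{2/c}$. $\square$

## D PROOF OF PROPOSITION 1

Each pair agrees independently with probability $p=e^\beta/(2\cosh\beta)>1/2$. Let $\kappa=\sqrt{3d\log d}$. Call a state with $m$ fully visible pairs *atypical* if fewer than $pm-\kappa$ of them agree. For every fixed mask, this has probability at most $d^{-12}$ by Hoeffding's inequality.

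Let the network return uniform predictions on atypical states and exact predictions otherwise. Each KL term is at most $\log2$, so $\varepsilon_{\rm score}\le d^{-11}$.

Order the pairs by the position of their second spin. The first spin of a pair always receives a uniform prediction and never changes. Let $a_j$ and $a'_j$ indicate agreement of pair $j$ under the exact and uniform predictions, respectively. Then $a'_j\le a_j$, their means are $1/2$ and $p$ in that order, and different pairs are independent. With probability $1-o(1)$, every interval sum of either sequence exceeds its mean by at most $\kappa$.

Suppose an iterate uses uniform predictions for all pairs after the first $F$. A prefix containing $m\ge F$ complete pairs then has at most $pF+(m-F)/2+2\kappa$ agreements. It is atypical whenever
$$m-F>\frac{3\kappa}{p-1/2}.$$
The next iterate therefore has the same property with $F$ increased by $O_\beta(\kappa)$. Initially $F=0$. So the entire iterate remains atypical for $\Omega_\beta(d/\kappa)$ rounds. The target gives this event probability at most $d^{-12}$. $\square$

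## E PROOF OF THEOREM 2

Conditioning on an anchor deletes vertices and changes fields. By Griffiths' inequality, Assumption 4.1 is preserved. It therefore suffices to treat the fully masked anchor with arbitrary fields $b$.

**Step 1. The tree recursion.** Let $\phi_i$ be half the log-odds of $\sigma_i=+1$. Delete $i$, and change its contribution to its neighbors' fields from $-J_{ij}$ to $+J_{ij}$, one neighbor at a time. Telescoping gives the recursion of Weitz (2006):
$$\phi_i=b_i+\sum_jf_{J_{ij}}(\phi'_j),\qquad f_J(x)=\operatorname{artanh}(\tanh J\tanh x).\tag{8}$$
Here $\phi'_j$ is computed in a model without $i$. Its fields are shifted by $+J_{ik}$ at neighbors $k$ before $j$, and by $-J_{ik}$ at neighbors after $j$.

Iterating (8) produces a finite tree of submodels. In each submodel, the total local field at a vertex $k$ lies in $[b_k-B,b_k+B]$.

We have $f_J'(x)=\sinh2J/(\cosh2x+\cosh2J)\ge0$. For real $x$ and complex $|\xi|\le1/2$, the real part of $\cosh(2x+2\xi)$ is at least $\frac16\cosh2x$. Hence $|f_J'(x+\xi)|\le6f_J'(x)$. Cauchy's estimate gives
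$$|f_J^{(m)}(x)|/m!\le6^{m-1}f_J'(x)\qquad(m\ge1).\tag{9}$$

**Step 2. First derivatives.** In any submodel,
$$\partial_{b_k}\phi_i=\tfrac12\big(\mathbb E[\sigma_k\mid\sigma_i=1]-\mathbb E[\sigma_k\mid\sigma_i=-1]\big).$$
Ding et al. (2023, Theorem 1.1) show that this quantity is at most the corresponding zero-field correlation. By Griffiths' inequality, it is at most $\Sigma_{ik}$.

For $k\ne i$, replace $\sigma_k$ in these expectations by the hyperbolic tangent of its local field. Couple the two conditional laws monotonically. This gives
$$0\le\partial_{b_k}\phi_i\le\psi(b_k)(\Sigma J)_{ik},\qquad\psi(x)=\operatorname{sech}^2\big((|x|-B)_+\big).\tag{10}$$
Note that $\psi\le1$ and $\int_{\mathbb R}\psi=2B+2$. The row sums and operator norm of $\Sigma J$ are at most $\bar\chi=\max\{1,\chi B\}$.

**Step 3. A majorant for mixed derivatives.** Work with formal variables $t_1,\dots,t_d$ satisfying $t_j^2=0$. The coefficient of $t^T$ in $\phi_i(b+t)$ is then $\partial_T\phi_i(b)$. Write $F\preceq F'$ if each coefficient of $F$ is bounded in absolute value by that of $F'$.

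Let $\mathcal N(x)=6x^2/(1-6x)$. Define series $M_i$ with zero constant term by
$$M_i=\sum_k(\Sigma J)_{ik}\big(t_k+\mathcal N(t_k+M_k)\big).\tag{11}$$
Iteration from zero determines their nonnegative coefficients degree by degree.

The norm $\|F\|_\lambda=\sum_T\lambda^{|T|}|[t^T]F|$ is submultiplicative in this algebra. For $\lambda=1/(108\bar\chi^2)$, we have $\mathcal N(3\bar\chi\lambda)\le\lambda$. The iteration therefore preserves the bound
$$\|M_i\|_\lambda\le2\bar\chi\lambda\le1/4.$$

Put $\tilde t_k=\psi(b_k)t_k$. We claim that in every submodel,
$$\phi_i(b+t)-\phi_i(b)-t_i\preceq M_i(\tilde t).\tag{12}$$

Induct on the number of vertices. For a nonroot node $o$ of the recursion tree, let $k(o)$ be its vertex. Let $\omega_o\ge0$ be the product of the derivatives $f_J'$ along its path from the root. Expanding (8) and unrolling its linear part expresses the left side of (12) as
$$\sum_o\omega_o\,(t_{k(o)}+R_o).$$
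By (9) and the induction hypothesis, $R_o\preceq\mathcal N(t_k+M_k(\tilde t))$ for $k=k(o)$. Comparing linear terms and using (10),
$$\sum_{o:k(o)=k}\omega_o=\partial_{b_k}\phi_i\le\psi(b_k)(\Sigma J)_{ik}\qquad(k\ne i).$$
Since $t_k^2=0$ and $\psi\le1$, every nonnegative series $M$ without constant term satisfies
$$\psi(b_k)\mathcal N(t_k+M)=\psi(b_k)\big(\mathcal N(M)+t_k\mathcal N'(M)\big)\preceq\mathcal N(\tilde t_k+M).$$
Equation (11) now proves (12).

**Step 4. From fields to revealed spins.** The square root of the probability of spin $a=\pm1$ is $\varphi_a(\phi_i)$, where $\varphi_a(x)=(1+e^{-2ax})^{-1/2}$. This function is analytic and bounded by one on $|\operatorname{Im}x|\le\pi/4$. Its $m$th Taylor coefficient at a real point is thus at most $2^m$ in absolute value. For $T\not\ni i$ and every real $b$, (12) gives
$$|\partial_T\varphi_a(\phi_i(b))|\le[t^T](1-2M_i)^{-1}\prod_{j\in T}\psi(b_j).$$

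Revealing spin $j$ sends $b_j$ to $\pm\infty$. Integrating in these fields yields
$$\|\nabla_Tu_{i,a}\|_\infty\le(2B+2)^{|T|}\,[t^T](1-2M_i)^{-1}.$$
Because $u_i$ vanishes when $i$ is visible, $\nabla_{T\cup\{i\}}u_{i,a}=-\nabla_Tu_{i,a}$. With $L=(2B+2)/\lambda$,
$$\sum_TL^{-|T|}\|\nabla_Tu_{i,a}\|_\infty\le\frac{1+1/L}{1-2\|M_i\|_\lambda}\le3.$$

Finally, $x\mapsto(\varphi_{+1}(x),\varphi_{-1}(x))$ is $1/2$-Lipschitz. Integrating (10) shows that $A=I+(B+1)\Sigma J$ is a sensitivity matrix. Its operator norm is at most $L$. Corollary 1 completes the proof. $\square$

## F PROOF OF THEOREM 3

Fix an anchor and work in the conditional model. For $W\ni i$, let $u_{i,a}^W$ be the true field of the Ising model induced on $W$. Define
$$g_{i,a,W}(x^W)=\sum_{W':\,i\in W'\subseteq W}(-1)^{|W\setminus W'|}u_{i,a}^{W'}(x^{W'}).$$
By Möbius inversion, $u_{i,a}=\sum_{W\ni i}g_{i,a,W}$.

**Coefficient bounds.** Allow complex couplings with $\sum_j|J_{ij}|\le1/4$. If $|\operatorname{Im}x|\le\pi/4$, then $|\tanh x|\le1$ and $|f_J(x)|\le2|J|$. A visible or deleted neighbor contributes at most $|J_{ij}|$ to a field. Induction in (8) therefore gives $|\operatorname{Im}\phi_i|\le1/2$. So each $u_{i,a}^W$ is analytic and bounded by one on this domain.

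If some couplings are set to zero, $u_{i,a}^W$ depends only on the remaining component of $i$. Thus every nonconstant monomial in its Taylor series has a connected edge set touching $i$. The alternating sum retains exactly the monomials whose vertex set, together with $i$, is $W$. Hence $g_{i,a,W}$ vanishes for disconnected $W$, and otherwise vanishes to order at least $|W|-1$ in the couplings.

The actual couplings can be multiplied by $25\Delta$ within the domain. The Schwarz lemma gives
$$\|g_{i,a,W}\|_\infty\le c_{|W|},\qquad c_m=\Big(\frac2{25\Delta}\Big)^{m-1}.$$
At most $(e\Delta)^{m-1}$ connected sets of size $m$ contain a given vertex, and $(e\Delta)^{m-1}c_m\le4^{1-m}$.

**The draft family.** Let $\mathcal F(z)$ consist of the sums $v_{i,a}=\sum_Wg'_{i,a,W}(x^W)$ over connected $W\ni i$ with $|W|\le m_0$. Each $g'_{i,a,W}$ is an arbitrary table bounded by $c_{|W|}$ that vanishes when $i$ is visible.

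The symmetric matrix $A_{ij}=2\sqrt2\sum_{W\ni i,j}c_{|W|}$, summed over these connected sets, bounds the sensitivities. Its row sums are at most $2\sqrt2\sum_mm4^{1-m}<6$. Also,
$$\sum_T6^{-|T|}\|\nabla_Tv_{i,a}\|_\infty\le\sum_{m\ge1}4^{1-m}(4/3)^m=2.$$
Every member is therefore $6$-regular.

Truncating the true expansion gives a member with uniform error at most $2\cdot4^{-m_0}$ in each entry. Hence $\varepsilon_{\rm pred}\le8dNw\,16^{-m_0}\le\varepsilon$ for some $m_0=O(\log(d/\varepsilon))$.

**Complexity.** The tables have $(d/\varepsilon)^{O(\log\Delta)}$ entries in total. Both $v$ and $v^{\le D}$ are explicit linear functions of these entries. Each fit is a box-constrained least-squares problem, which can be solved to accuracy $\delta$ in time polynomial in its size and $1/\delta$. Sampling from a draft and clipping also take polynomial time. $\square$
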